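# Technical Report: Unbiased Differential Privacy for Bordered Stochastic Matrices under Linear Constraints

Claude

*Autonomous unpublished manuscript*

Abstract— **The Matrix Dirichlet Mechanism of Fallin et al. replaces a stochastic matrix by a random stochastic matrix with the same mean. It cannot provide pure differential privacy, and it does not preserve column sums or other structure. We remove both limitations. We consider any family of stochastic matrices defined by public linear equations, such as the doubly stochastic matrices. Protected entries of the input are at least $\eta>0$, and adjacent inputs differ in at most $r$ rows, each by at most $b$ in the 1-norm. We give two mechanisms that, when sampled exactly, stay in the family, are unbiased, and have variance at most $\sigma^2$ in every entry. The first is $(\epsilon,0)$-differentially private with $\epsilon=rb(10/\sigma+1/\eta)$. The second generalizes the Matrix Dirichlet Mechanism and has a guarantee of Gaussian form for every $\delta\in(0,1)$. For fixed $r$ and $\eta$, neither guarantee depends on the matrix size or on the equations. For small $b$ and $\delta$, the better of the two is optimal up to a universal constant in the worst case over families.**

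## I. Introduction

Markov chains built from user data describe how people travel, shop, and consume energy. Their transition probabilities can expose individual habits, so these probabilities should be protected before a model is shared. Differential privacy [2] provides such protection, and its guarantee survives any later analysis of the released model.

That analysis often relies on structure. A released transition matrix must be stochastic, and it may also need to be doubly stochastic, symmetric, or reversible with respect to a known distribution. Ideally it is also unbiased, so that errors cancel when models are aggregated.

Fallin et al. [1] privatize a stochastic matrix by applying the Dirichlet mechanism of [3] to each row. With parameter $k$, their release is unbiased and has mean squared error at most $1/(4(k+1))$ per entry. Their main result [1, Theorem 1] gives $\delta>0$ and, with its other parameters fixed, an $\epsilon$ that grows linearly in $k$. They leave doubly stochastic matrices to future work. Their proof also applies only when a single row changes (Remark 1).

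There is related work on the Rényi privacy of Dirichlet sampling [4]–[6] and on learning Markov chains from private data [7], [8]. General methods for enforcing constraints each give something up. Projecting noisy data onto the feasible set introduces bias [9]. Noise confined to a subspace [10] is unbiased but can make entries negative. Bounded noise [11] can keep entries non-negative, but it cannot give $\delta=0$, and projecting it onto a general subspace can enlarge its range by a factor that grows with the dimension.

For inputs whose protected entries are at least $\eta$, our contributions are as follows:

- We give an unbiased, constraint-preserving mechanism with $\delta=0$ for every family defined by public linear equations (Theorem 1). At the mean squared error guaranteed in [1], it has $\epsilon=rb(20\sqrt{k+1}+1/\eta)$.
- We extend the Matrix Dirichlet Mechanism to all such families, including doubly stochastic matrices. We prove privacy for $k>1/\eta$ and show that no entry loses accuracy under any convex loss (Theorems 2 and 3).
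- For small $b$ and $\delta$, we determine the best $\epsilon$ of an unbiased, constraint-preserving release up to a universal constant, in the worst case over families (Theorem 4).
- When the stationary distribution is public, we preserve it exactly and bound the change in the chain's contraction rate (Theorem 5).

Several ingredients are borrowed. Unbiasedness comes from the conjugate-prior identity of Diaconis and Ylvisaker [12], and the use of a Hessian as a Stein kernel follows Fathi [13]. The boundary weights in Theorem 1 are those of the Wachspress–Warren barycentric coordinates [14]. Theorem 2 combines the Brascamp–Lieb inequality [15] with log-partition calculations like those in [4], [5]. The lower bound adapts the fingerprinting argument of [16], [17], and Theorem 5 adapts the proof of the noncommutative Khintchine inequality in [18]. To our knowledge, the two mechanisms and their constraint-independent guarantees are new.

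Section II gives background and states the problems. Section III develops and analyzes the mechanisms, Section IV applies them to Markov chains, Section V compares them with [1], and Section VI concludes.

Notation: We write $[n]=\{1,\dots,n\}$, and $P_i$ is row $i$ of $P$. A position $(i,j)$ is often written $e$, and $\mathbf 1_e$ is its coordinate vector. Inner products and the norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are entrywise. We set $L=\log(1/\delta)$, with $L=\infty$ when $\delta=0$.

## II. Background and Problem Statements

### A. Constrained Stochastic Matrices

**Definition 1** (Constrained Family). Fix a set $W\subseteq[n]\times[n]$ of protected positions. Let $\mathcal A$ be an affine space of $n\times n$ matrices with unit row sums, on which each entry outside $W$ is a fixed non-negative number. The family and its bordered part are
$$\mathcal K=\{X\in\mathcal A\mid X_e\ge0\text{ for all }e\in W\},\qquad \mathcal K_\eta=\{P\in\mathcal A\mid P_e\ge\eta\text{ for all }e\in W\}.$$
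We assume that $\eta>0$ and that $\mathcal K_\eta$ is non-empty. ◊

The family is public. We identify a matrix in $\mathcal A$ with its protected entries in $\mathbb R^W$. Let $V\subseteq\mathbb R^W$ be the direction space of $\mathcal A$, and let $\Pi$ be the orthogonal projection onto $V$.

The equations defining $\mathcal A$ may impose unit column sums, symmetry, or a zero pattern. For a known distribution $\pi$, they may also impose $\pi^TX=\pi^T$ or $\pi_iX_{ij}=\pi_jX_{ji}$.

### B. Differential Privacy

**Definition 2** (Adjacency). Fix $r\in[n]$ and $b>0$. Matrices $P,Q\in\mathcal K_\eta$ are adjacent if they differ in at most $r$ rows and $\|P_i-Q_i\|_1\le b$ for all $i$. ◊

Each row of $u=P-Q$ sums to zero. Hence
$$\|u\|_1\le rb,\qquad \|u\|_\infty\le b/2,\qquad \|u\|_2^2\le rb^2/2.\tag{1}$$
Distinct doubly stochastic matrices differ in at least two rows, so for them one takes $r\ge2$.

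**Definition 3** (Differential Privacy). A mechanism $\mathcal M$ on $\mathcal K_\eta$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal M(P)\in B]\le e^\epsilon\,\mathbb P[\mathcal M(Q)\in B]+\delta$ for all adjacent $P,Q$ and all measurable $B$. ◊

Matrices that are adjacent in [1] agree outside their protected positions. They therefore lie in a common family and satisfy Definition 2 with $r=n$, so our results cover that setting. We also allow more than two entries of a row to change.

The border cannot be dropped when $\delta=0$. If $P_e=0$, then an unbiased non-negative release of that entry is almost surely zero, and pure privacy forces it to be zero at every adjacent input.

**Remark 1.** Theorem 1 of [1] lets every row change but uses parallel composition, which requires $r=1$. It fails as stated for large $n$. To see this, protect the first two entries of each row. Let every row of $P$ begin with $(\eta+b/2,\eta)$, and obtain $Q$ by swapping these entries. By Chebyshev's inequality, the event $\sum_i(\tilde P_{i1}-\tilde P_{i2})>0$ has probability at least $1-4/(nb^2)$ under $P$ and at most $4/(nb^2)$ under $Q$. However, the $\epsilon$ and $\delta<1$ given in [1] do not depend on $n$. We therefore compare with that theorem at $r=1$. ◊

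We use the following variance inequality.

**Lemma 1** (Brascamp–Lieb [15, Theorem 4.1]). Let $\theta$ have density proportional to $e^{-U}$ on a Euclidean space, where $U$ is twice continuously differentiable with positive definite Hessian. Then every vector $u$ satisfies $\mathrm{Var}\langle u,\theta\rangle\le \mathrm E\langle u,(\nabla^2U(\theta))^{-1}u\rangle$. □

### C. Problem Statements

**Problem 1.** *For every constrained family, construct an unbiased, differentially private mechanism from $\mathcal K_\eta$ to $\mathcal K$, both for $\delta=0$ and for $\delta>0$.*

**Problem 2.** *Bound its error, and determine how much privacy is attainable at a given error.*

**Problem 3.** *For a Markov chain with public stationary distribution, bound the effect of privacy on its long-run behavior.*

## III. Conjugate Mechanisms for Differential Privacy of Identity Queries

Section III-A defines the mechanisms. Sections III-B and III-C solve Problem 1, and Sections III-D and III-E solve Problem 2.

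### A. Conjugate Mechanisms

We use a regularizer $R(X)=\sum_{e\in W}R_e(X_e)$ of one of two types. For $s>0$ and $Y\in\mathbb R^W$, the first is specified by
$$R_e'(x)=\frac3s\arctan\frac{x-Y_e}{s},\qquad R_e''(x)=\frac{3}{s^2+(x-Y_e)^2}.\tag{2}$$
For $k>0$ and $m\ge0$, the second is
$$R_e(x)=kx\log x+\frac m2x^2,\qquad R_e''(x)=\frac kx+m.\tag{3}$$
Both are continuous and strongly convex on $[0,1]$. For $\theta\in V$, let
$$\Psi(\theta)=\max_{X\in\mathcal K}\{\langle\theta,X\rangle-R(X)\},$$
and let $x(\theta)$ be the unique maximizer. Then $\Psi$ is convex and $\nabla\Psi(\theta)=\Pi x(\theta)$.

**Definition 4** (Conjugate Mechanism). Given $P\in\mathcal K$ with positive protected entries, draw $\theta\in V$ with density
$$p_P(\theta)=\exp\big(\langle\theta,P\rangle-\Psi(\theta)-A(P)\big),\tag{4}$$
where $A(P)$ normalizes the density. Output $\tilde P=x(\theta)$. ◊

The set $\mathcal K$ contains a ball of some radius $c>0$ around $P$ in $\mathcal A$. Thus $\Psi(\theta)-\langle\theta,P\rangle\ge c\|\theta\|_2-\max_{\mathcal K}R$, and (4) is well defined with exponential tails. The density is log-concave, and evaluating it up to normalization requires solving a convex program. All results below assume that it is sampled exactly.

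**Definition 5** (Arctangent Mechanism). Fix $\sigma>0$. Form $Y$ by adding independent Laplace noise of scale $\sigma/2$ to each protected entry of $P$. Then apply Definition 4 to $P$ with regularizer (2) and $s^2=3\sigma^2/2$. ◊

**Definition 6** (Constrained Dirichlet Mechanism). Fix $k>0$ and $m\ge0$, and apply Definition 4 with regularizer (3). ◊

Suppose that $m=0$, all entries are protected, and only the row sums are constrained. Then row $i$ of $x(\theta)$ is the softmax of $\theta_i/k$, and (4) is proportional to $\prod_ex_e^{kP_e}$. Changing variables from $\theta$ to $x$ contributes a factor proportional to $\prod_ex_e^{-1}$. Definition 6 is then exactly the Matrix Dirichlet Mechanism. If unit column sums are added, $x(\theta)$ is the Sinkhorn scaling of the matrix with entries $\exp(\theta_{ij}/k)$.

The next lemma bounds the response of the output to $\theta$, whatever the constraints are.

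**Lemma 2.** The map $x(\cdot)$ is Lipschitz. At its points of differentiability, define the matrix $H$ by $Hv=\partial_{\Pi v}x(\theta)$, and set $h_e=1/R_e''(x_e(\theta))$. Then, for all $v\in\mathbb R^W$ and $w\in V^\perp$,
$$0\le\langle v,Hv\rangle\le\sum_{e\in W}h_e(v_e+w_e)^2.\tag{5}$$

*Proof.* Under (3), the slope of $R_e$ at zero is $-\infty$. Since $\mathcal K_\eta$ is non-empty, the protected entries of $x(\theta)$ are then positive. Thus $R$ is smooth near $x(\theta)$ for both regularizers, and $x=x(\theta)$ is characterized by
$$\langle\theta-\nabla R(x),z-x\rangle\le0\quad\text{for all }z\in\mathcal K.\tag{6}$$
Adding this condition for $\theta$ and $\theta'$ gives
$$\langle\theta-\theta',x-x'\rangle\ge\langle\nabla R(x)-\nabla R(x'),x-x'\rangle,\qquad x'=x(\theta').$$
Strong convexity now shows that $x(\cdot)$ is Lipschitz, and hence differentiable almost everywhere. Taking $\theta'=\theta+t\Pi v$ and letting $t\to0$ gives $\langle v,Hv\rangle\ge\sum_e(Hv)_e^2/h_e$. Since $Hv\in V$, the Cauchy–Schwarz inequality yields
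$$\langle v,Hv\rangle=\langle v+w,Hv\rangle\le\Big(\sum_eh_e(v_e+w_e)^2\Big)^{1/2}\langle v,Hv\rangle^{1/2},$$
which proves (5). □

**Lemma 3.** In Definition 4, every $v\in\mathbb R^W$ and every function $f$ that is continuously differentiable near $\mathcal K$ satisfy
$$\mathrm E\big[\langle v,\tilde P-P\rangle f(\tilde P)\big]=\mathrm E\langle\nabla f(\tilde P),Hv\rangle.\tag{7}$$
In particular, $\mathrm E[\tilde P]=P$ and $\mathrm{Var}\langle v,\tilde P\rangle=\mathrm E\langle v,Hv\rangle$.

*Proof.* Neither side changes when $v$ is replaced by $\Pi v$, so take $v\in V$. The function $f(x(\theta))p_P(\theta)$ is locally Lipschitz, and both it and its derivative decay exponentially. Its derivative in direction $v$ therefore integrates to zero. Substituting $\partial_vp_P=\langle v,P-x(\theta)\rangle p_P$ gives (7). The last two claims follow from $f=1$ and $f(X)=\langle v,X-P\rangle$. □

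### B. Computing ε when δ = 0

The variable $\theta$ has unbounded privacy loss. Under (2), however, all large values of $\theta$ map to the boundary of $\mathcal K$, and their unbounded part is not released.

**Theorem 1.** Fix a constrained family and $\sigma>0$. Under the adjacency relation in Definition 2, the Arctangent Mechanism is $(\epsilon,0)$-differentially private on $\mathcal K_\eta$, where
$$\epsilon=rb\left(\frac{10}{\sigma}+\frac1\eta\right).$$

*Proof.* Let $P,Q$ be adjacent and set $u=P-Q$. The log-densities of $Y$ under $P$ and $Q$ differ by at most $2\|u\|_1/\sigma$. We now fix $Y$ and compute the conditional law of $\tilde P$.

Let $F$ be a non-empty face of $\mathcal K$, possibly $\mathcal K$ itself, with relative interior $F^\circ$. Let $Z_F$ be the set of protected positions that vanish on $F$. The direction space of $F$ is $V_F=\{v\in V\mid v_e=0\text{ for }e\in Z_F\}$. Its normal cone in $V$ is
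$$N_F=\mathrm{cone}\{-\Pi\mathbf 1_e\mid e\in Z_F\},$$
which spans $V\cap V_F^\perp$.

By (6), the map $(x,y)\mapsto\theta=\Pi\nabla R(x)+y$ is a bijection from $F^\circ\times N_F$ onto $\{\theta\mid x(\theta)\in F^\circ\}$. Its derivative is block triangular in the decomposition $V=V_F\oplus(V\cap V_F^\perp)$. The diagonal blocks are the compression of $\nabla^2R(x)$ to $V_F$ and the identity. Its Jacobian is therefore a positive function $j_F(x)$ that depends on neither $y$ nor $P$. In these coordinates,
$$\langle\theta,P\rangle-\Psi(\theta)=R(x)+\langle\nabla R(x),P-x\rangle+\langle y,P-x\rangle.$$

Next we integrate out $y$. Triangulate $N_F$ into simplicial cones, each generated by the vectors $-\Pi\mathbf 1_e$ for $e$ in some $S\subseteq Z_F$. For $e\in Z_F$ we have $\langle-\Pi\mathbf 1_e,P-x\rangle=-P_e$. Hence
$$\int_{N_F}\exp\langle y,P-x\rangle\,dy=\sum_Sd_S\prod_{e\in S}\frac1{P_e}=:\chi_F(P),\tag{8}$$
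where $d_S>0$ is the volume of the parallelepiped spanned by the generators. For $F=\mathcal K$, set $\chi_F=1$. With respect to volume on $F^\circ$, or unit mass when $F$ is a vertex, the output has density
$$j_F(x)\,\chi_F(P)\exp\big(R(x)+\langle\nabla R(x),P-x\rangle-A(P)\big).$$
The conditional privacy loss at $x\in F^\circ$ is thus
$$\langle\nabla R(x),u\rangle+\log\frac{\chi_F(P)}{\chi_F(Q)}+A(Q)-A(P).\tag{9}$$

Since $|\arctan|<1.6$, we have $|R_e'|\le4.8/s<4/\sigma$. The first term of (9) therefore lies in a fixed interval of length $8\|u\|_1/\sigma$. By (8), the second term lies between the smallest and largest values of $\sum_{e\in S}\log(Q_e/P_e)$ over all $S\subseteq W$. This interval does not depend on $F$, and its length is
$$\sum_{e\in W}|\log(Q_e/P_e)|\le\|u\|_1/\eta.$$

Consequently, (9) ranges over an interval of length at most $\|u\|_1(8/\sigma+1/\eta)$. That interval contains zero because both laws have total mass one, so its length also bounds the absolute value of (9). Adding the loss from $Y$ and using (1) proves the claim for $(Y,\tilde P)$, and hence for $\tilde P$. □

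### C. Computing ε when δ > 0

A positive $\delta$ lets us use $\|u\|_2$ in place of $\|u\|_1$. The main step is a bound on the variance of the privacy loss.

**Lemma 4.** Apply the Constrained Dirichlet Mechanism to $P\in\mathcal K$ with $P_e>1/k$ for all $e\in W$. Then, for all $u\in V$,
$$\mathrm{Var}\langle u,\theta\rangle\le\sum_{e\in W}u_e^2\left(m+\frac{k}{P_e-1/k}\right).$$

*Proof.* The point $x(\theta)$ lies in the relative interior of $\mathcal K$, so (6) reads $\theta=\Pi\nabla R(x(\theta))$. By the inverse function theorem, $\Psi$ is smooth, and the inverse of its Hessian is the positive definite operator $\Pi\nabla^2R(x(\theta))$ on $V$. Lemma 1 gives
$$\mathrm{Var}\langle u,\theta\rangle\le\sum_eu_e^2\big(m+k\,\mathrm E[1/\tilde P_e]\big).$$
For $t>0$, apply (7) with $v=\mathbf 1_e$ and $f(X)=-1/(X_e+t)$. Since $H_{ee}\le\tilde P_e/k$ by (5),
$$(P_e+t)\,\mathrm E\Big[\frac1{\tilde P_e+t}\Big]-1=\mathrm E\Big[\frac{H_{ee}}{(\tilde P_e+t)^2}\Big]\le\frac1k\,\mathrm E\Big[\frac1{\tilde P_e+t}\Big].$$
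Rearranging and letting $t\downarrow0$ gives $\mathrm E[1/\tilde P_e]\le1/(P_e-1/k)$. □

**Theorem 2.** Fix a constrained family, $k>1/\eta$, $m\ge0$, and $\delta\in(0,1)$. Set
$$\rho=\frac{rb^2}{4}\left(m+\frac{k}{\eta-1/k}\right),\qquad c=\frac{b}{2(\eta-1/k)}.$$
Under the adjacency relation in Definition 2, the Constrained Dirichlet Mechanism is $(\epsilon,\delta)$-differentially private on $\mathcal K_\eta$, where
$$\epsilon=\rho+2\sqrt{\rho L}+cL.$$
The Kullback–Leibler divergence between its outputs at adjacent inputs is at most $\rho$.

*Proof.* It suffices to prove both claims for $\theta$. Let $u=P-Q$ and $a(\lambda)=A(P+\lambda u)$. The privacy loss is $\Lambda=\langle u,\theta\rangle-a(0)+a(-1)$, and $a''(\lambda)$ is the variance of $\langle u,\theta\rangle$ at input $P+\lambda u$.

For $\lambda\in[-1,0]$, this input lies in $\mathcal K_\eta$. Lemma 4 and (1) give $a''(\lambda)\le2\rho$. Therefore
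$$\mathrm E_P[\Lambda]=a'(0)-a(0)+a(-1)\le\rho,$$
which is the divergence bound.

For $0\le\lambda<1/c$, (1) gives $P_e+\lambda u_e-1/k\ge(\eta-1/k)(1-c\lambda)$. Thus $a''(\lambda)\le2\rho/(1-c\lambda)$, and
$$\log\mathrm E_P\exp\big(\lambda(\Lambda-\mathrm E_P\Lambda)\big)=a(\lambda)-a(0)-\lambda a'(0)\le\frac{\rho\lambda^2}{1-c\lambda}.$$
At $\lambda=(c+\sqrt{\rho/L})^{-1}$, the right-hand side equals $\lambda\sqrt{\rho L}$. Markov's inequality gives
$$\mathbb P_P[\Lambda>\epsilon]\le\exp\big(-\lambda(\sqrt{\rho L}+cL)\big)=\delta.$$
Outside this event we have $p_P\le e^\epsilon p_Q$, which proves privacy. □

The choice $k=2/\eta$ and $m=1/\sigma^2$ gives
$$\epsilon=\rho+2\sqrt{\rho L}+\frac{bL}{\eta},\qquad \rho=\frac{rb^2}{4}\left(\frac1{\sigma^2}+\frac4{\eta^2}\right).\tag{10}$$
Without the two terms containing $\eta$, this is the usual concentrated-privacy bound for unconstrained Gaussian noise of variance $\sigma^2$ [19].

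### D. Accuracy

**Theorem 3.** Fix a constrained family and $P\in\mathcal K_\eta$. Both mechanisms satisfy $\tilde P\in\mathcal K$ and $\mathrm E[\tilde P]=P$. In addition:

1. The Arctangent Mechanism satisfies $\mathrm{Var}\langle v,\tilde P\rangle\le\sigma^2\|v\|_2^2$ for all $v$. So does the Constrained Dirichlet Mechanism with $m=1/\sigma^2$.
2. For any $k>0$ and $m\ge0$, the Constrained Dirichlet Mechanism satisfies
$$\mathrm E[\varphi(\tilde P_e)]\le\mathrm E[\varphi(B)],\qquad B\sim\mathrm{Beta}\big(kP_e,k(1-P_e)\big),$$
for every $e\in W$ with $P_e<1$ and every continuous convex $\varphi$ on $[0,1]$.

*Proof.* Feasibility holds by construction. Unbiasedness follows from Lemma 3, applied conditionally on $Y$ for the Arctangent Mechanism.

We first prove claim 1. Under (3) we have $h_e\le1/m$, so (5) and Lemma 3 give the bound. Under (2), let $q_e=\mathrm{Var}[\tilde P_e\mid Y]$. Conditional unbiasedness gives
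$$q_e\le\mathrm E[h_e\mid Y]=\frac{s^2+q_e+(P_e-Y_e)^2}{3}.$$
It follows that both $q_e$ and $\mathrm E[h_e\mid Y]$ are at most $(s^2+(P_e-Y_e)^2)/2$. Since $\mathrm E(P_e-Y_e)^2=\sigma^2/2$ and $s^2=3\sigma^2/2$, we obtain $\mathrm E[h_e]\le\sigma^2$. Hence $\mathrm{Var}\langle v,\tilde P\rangle\le\sum_ev_e^2\,\mathrm E[h_e]\le\sigma^2\|v\|_2^2$.

Next we prove claim 2. Write $e=(i,j)$ and $p=P_e$. The indicator of the protected positions in row $i$ lies in $V^\perp$. Take $w$ to be $-\tilde P_{ij}$ times this indicator in (5). Then
$$H_{ee}\le\frac1k\sum_{l=1}^n\tilde P_{il}\big(\mathbb 1\{l=j\}-\tilde P_{ij}\big)^2=\tau(\tilde P_e),\qquad\tau(t)=\frac{t(1-t)}k.$$
By (7), every smooth nondecreasing $f$ satisfies
$$\mathrm E[(\tilde P_e-p)f(\tilde P_e)]\le\mathrm E[\tau(\tilde P_e)f'(\tilde P_e)].\tag{11}$$

Let $C(t)=\mathrm E(\tilde P_e-t)_+$, and let $C'$ denote its right derivative. The measure $C''$ is the law of $\tilde P_e$, and the left-hand side of (11) equals $\int f'(t)\big(C(t)-(t-p)C'(t)\big)dt$. Thus
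$$\tau C''\ge\big(C-(t-p)C'\big)\,dt$$
as measures on $(0,1)$. Integration by parts shows that $C_B(t)=\mathrm E(B-t)_+$ satisfies this relation with equality. The difference $D=C-C_B$ therefore satisfies the inequality, and $D(0)=D(1)=0$.

Suppose that $D$ has a positive maximum at $t_0$. Since $C$ is convex and $C_B$ is smooth, both one-sided derivatives of $D$ vanish at $t_0$, and $D'(t)\to0$ as $t\to t_0$. The inequality then makes $D$ strictly convex near $t_0$, a contradiction. Hence $C\le C_B$.

Every continuous convex function on $[0,1]$ is a uniform limit of affine functions plus non-negative combinations of functions $(x-t)_+$. The two means agree, so claim 2 follows. □

The variable $B$ has the law of the corresponding entry under the Matrix Dirichlet Mechanism. Both error bounds of [1, Theorem 2] therefore hold for the Constrained Dirichlet Mechanism on every constrained family.

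### E. Optimality

Let $\epsilon^*$ be the infimum of those $\epsilon$ for which every constrained family of $n\times n$ matrices admits an unbiased, $(\epsilon,\delta)$-differentially private mechanism $\mathcal K_\eta\to\mathcal K$ with variance at most $\sigma^2$ in each entry.

**Theorem 4.** Let $n\ge3$ and $\eta\le1/4$, and set $T=\min\{\eta,4\sigma\}$ and $\beta=b/T$. Suppose that $\beta\le1/4$, $0\le\delta\le(\beta/24)^2$, and $r\beta^2\le L$. Then, for a universal constant $c_0>0$,
$$c_0\,\beta\sqrt{r\min\{r,L\}}\le\epsilon^*\le41\,\beta\sqrt{r\min\{r,L\}}.$$

*Proof.* If $L\ge r$, Theorem 1 gives $\epsilon\le41r\beta$. If $L<r$, then (10) has $\rho\le5r\beta^2\le5\beta\sqrt{rL}$ and gives $\epsilon\le11\beta\sqrt{rL}$. Together with Theorem 3, this proves the upper bound.

For the lower bound, let row $i\le r$ be $(2\eta+y_i,\,2\eta-y_i,\,1-4\eta,0,\dots,0)$, with its first two entries protected. Fix all other rows. Inputs correspond to $y\in[-\eta,\eta]^r$ and outputs to $\hat y\in[-2\eta,2\eta]^r$.

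Consider any mechanism with the required properties, and let $\xi_i$ be $\hat y_i/(2T)$ clipped to $[-1,1]$. For $y\in[-T,T]^r$,
$$\big|\mathrm E[\xi_i]-y_i/(2T)\big|\le1/8.\tag{12}$$
If $T=\eta$, this follows from unbiasedness because no clipping occurs. If $T=4\sigma$, it follows from $\mathrm E|\hat y_i-y_i|\le\sigma$.

Fix an integer $g\ge1$ with $g\beta\le1/2$. Independently draw $z$ uniformly from $[-3T/4,3T/4]^r$ and $v$ uniformly from $\{\pm1\}^r$. Put $y=z+(gb/2)v$ and $G=\sum_iv_i\xi_i$.

First run the mechanism on $y$. The event $|y_i|>3T/4-gb/2$ has probability $2g\beta/3$. On it, $v_i$ is the sign of $y_i$ and $|y_i|\ge T/2$. Off it, $v_i$ is uniform given $y$. By (12), $\mathrm E[G]\ge rg\beta/12$.

If the mechanism is run on $z$ instead, its output is independent of $v$. Then $G$ has mean zero, and Hoeffding's inequality gives $\mathbb P[G>t]\le e^{-t^2/(2r)}$.

Adjacent inputs give output laws within total variation distance $\epsilon+\delta$, and $|G|\le r$. Taking $g=1$ gives $r\beta/12\le2r(\epsilon+\delta)$, so $\epsilon\ge\beta/48$. This proves the lower bound for $r\le2\cdot10^5$.

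In general, $z$ and $y$ are joined by $g$ adjacent steps. With input $y$, we therefore have $\mathbb P[G>t]\le e^{g\epsilon}(e^{-t^2/(2r)}+g\delta)$. Integrating over $[0,r]$, with the trivial bound below $t=\sqrt{2rg\epsilon}$, gives
$$\frac{rg\beta}{12}<\sqrt{2rg\epsilon}+\sqrt{2r}+rg\,e^{g\epsilon}\delta.\tag{13}$$

For $r>2\cdot10^5$, set $\ell=\min\{L,r/10^5\}\ge2$ and $g=\lceil48\sqrt{\ell/r}/\beta\rceil$. Then $g\beta\le1/2$. The hypotheses give $\sqrt{\ell/r}/\beta\ge1/80$, so $g\le128\sqrt{\ell/r}/\beta$.

If $g\epsilon\le\ell/2$, then $e^{g\epsilon}\delta\le\sqrt\delta\le\beta/24$. In that case (13) gives $rg\beta/24<2\sqrt{r\ell}$, which contradicts the choice of $g$. Hence $\epsilon>\ell/(2g)\ge\beta\sqrt{r\ell}/256$. □

When $4\sigma\le\eta$, the lower-bound argument uses only the mean squared error. If also $\eta\le1/(2n)$ and $r\ge2$, it applies to the uniform matrix perturbed by $\lfloor r/2\rfloor$ disjoint diagonal blocks $y_i\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. In that range, and under the hypotheses of Theorem 4, our rate is optimal for the full families of stochastic and doubly stochastic matrices, even among biased mechanisms.

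## IV. Stationary Distribution and Perturbation Bound

We now solve Problem 3. For a positive distribution $\pi$, let $\|M\|_\pi$ be the spectral norm of the matrix with entries $\sqrt{\pi_i/\pi_j}\,M_{ij}$. If $\pi$ is stationary for $P$, then $\|P-\mathbb 1\pi^T\|_\pi$ is the one-step contraction rate of the chain in $L^2(\pi)$. Privacy changes this rate by at most $\|\tilde P-P\|_\pi$.

**Theorem 5.** Let every $X\in\mathcal K$ satisfy $\pi^TX=\pi^T$ for a public positive distribution $\pi$, and let $P\in\mathcal K_\eta$ be irreducible. Suppose that each row and column has at most $d$ protected positions, and set
$$\nu=\frac{\max_i\pi_i}{\min_i\pi_i}\,\min\Big\{\frac1k,\frac dm\Big\},$$
where $d/0=\infty$. Then the output of the Constrained Dirichlet Mechanism has unique stationary distribution $\pi$, and
$$\mathrm E\|\tilde P-P\|_\pi\le\sqrt{2\nu\log(2n)}.$$

*Proof.* The output lies in $\mathcal K$ and has the same support as $P$, which proves the first claim.

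For $e=(i,j)$, let $M_e$ be the symmetric $2n\times2n$ matrix with $\sqrt{\pi_i/\pi_j}$ in positions $(i,n+j)$ and $(n+j,i)$, and zeros elsewhere. Put $S(X)=\sum_{e\in W}(X_e-P_e)M_e$. The largest eigenvalue of $S(\tilde P)$ is $\|\tilde P-P\|_\pi$.

The matrix $\sum_eh_eM_e^2$ is diagonal. Its entries are the row and column sums of $h_{ij}\pi_i/\pi_j$ over protected positions. We have $h_e\le\min\{\tilde P_e/k,1/m\}$, $\sum_j\tilde P_{ij}=1$, and $\sum_i\pi_i\tilde P_{ij}=\pi_j$. Therefore $\sum_eh_eM_e^2\preceq\nu I$.

For $\lambda>0$, let $f(X)=\mathrm{tr}\exp(\lambda S(X))$. This function is convex, and
$$\partial_e^2f\le\lambda^2\,\mathrm{tr}\big(M_e^2\exp(\lambda S)\big).$$
Both facts follow by diagonalizing $S$, since the divided difference $(\exp a-\exp a')/(a-a')$ lies between $0$ and $(\exp a+\exp a')/2$.

Set $\Phi(\lambda)=\mathrm E[f(\tilde P)]$. Apply (7) to $v=\mathbf 1_e$ and $\partial_ef$, and sum over $e$. Using (5) and $\nabla^2f\succeq0$, we find
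$$\lambda\Phi'(\lambda)=\mathrm E\,\mathrm{tr}(H\nabla^2f)\le\mathrm E\sum_eh_e\,\partial_e^2f\le\lambda^2\nu\,\Phi(\lambda).$$
Thus $\Phi(\lambda)\le2n\exp(\nu\lambda^2/2)$. Jensen's inequality gives $\mathrm E\|\tilde P-P\|_\pi\le\log(2n)/\lambda+\nu\lambda/2$, and optimizing over $\lambda$ completes the proof. □

For an irreducible doubly stochastic matrix, the stationary distribution therefore has no error, and the expected spectral error is at most $\sqrt{2\log(2n)/k}$.

## V. Numerical Comparison

Let $k_0$ be the parameter of the Matrix Dirichlet Mechanism. We match its worst-case mean squared error by setting $\sigma^2=1/(4(k_0+1))$. The table uses the values $b=0.025$ and $\eta=0.1$ from [1, Section V], with $r=1$. Our entries are evaluations of the formulas above, rounded upward, rather than simulations.

| $k_0$ | $(\epsilon,\delta)$ reported in [1] | Theorem 1 | Equation (10) |
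|---|---|---|---|
| 9.87 | (1.16, 0.011) | (1.90, 0) | (2.32, 0.011) |
| 98.7 | (11.12, 0.019) | (5.25, 0) | (2.53, 0.019) |

At the higher accuracy, Theorem 1 more than halves $\epsilon$ while making $\delta$ zero. At the lower accuracy, our constants give a larger $\epsilon$, and the only gain in privacy is $\delta=0$.

The Dirichlet variance is below its worst case on small entries. To match it on every protected entry, take $\sigma^2=\eta(1-\eta)/(k_0+1)$. For $\eta\le1/2$ and $k_0\ge1/\eta$, Theorem 1 then gives $\epsilon=O(rb\sqrt{k_0/\eta})$ with $\delta=0$.

A sharper analysis of the Matrix Dirichlet Mechanism cannot close these gaps. For the pair in Remark 1, each changed row has privacy loss $(k_0b/2)\log(\tilde P_{i1}/\tilde P_{i2})$. This loss is unbounded, so $\delta=0$ is impossible. With $\psi$ the digamma function, its mean is
$$\frac{k_0b}2\Big(\psi\big(k_0(\eta+b/2)\big)-\psi(k_0\eta)\Big)\ge\frac{k_0b^2}{4\eta+2b},$$
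because $\psi'(x)\ge1/x$. The divergence bound in (10) is $b^2(k_0+1+\eta^{-2})$ per changed row. For $b\le\eta$ and $k_0\ge\eta^{-2}$, the Dirichlet divergence is therefore at least $1/(18\eta)$ times ours at the same worst-case error guarantee. This factor is at least $n/18$ when all entries are protected.

## VI. Conclusion

This paper gave unbiased mechanisms that preserve any public linear equations on a stochastic matrix whose protected entries are bounded away from zero. They provide pure and approximate differential privacy, extend the Matrix Dirichlet Mechanism to doubly stochastic matrices, and are optimal up to a constant for the worst-case family in the range of Theorem 4. Future work includes efficient samplers that retain exact unbiasedness and pure privacy, and the best constant in Theorem 1.
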